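\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, textwidth={14cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ev}{\bullet}
\newcommand{\env}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Suc}{\operatorname{Suc}}
\newcommand{\splice}[1]{\curlyvee_{#1}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The value-laden Bellman theorem:\\ a sequence-form approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a system behaves as though it were optimally pursuing a goal, does it still do so after interacting with its environment for a while? McGregor, timorl and Virgo showed that it does, provided that the environment is conditioned on the goal not yet being reached and that the class of competing policies is closed under splicing. We give a short, self-contained proof of this theorem in its full generality.

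The proof counts failures instead of successes. The probability of failing for $n$ steps is a finite sum of products, each with one factor from the policy and one from the environment. Splicing along a trajectory changes only the terms that extend that trajectory, so the theorem follows from one subtraction and a limit. No coinductive argument and no reduction to a single time step is needed.

The same description also gives a converse: a topologically closed class has the Bellman property exactly when its closed convex hull is closed under splicing.
\end{abstract}

\noindent{\bf Keywords:} as-if agency, transducers, Bellman's principle, bounded rationality, sequence form

\section{Introduction}

This paper concerns the main theorem of McGregor, timorl and Virgo's formalisation of the intentional stance \cite[Theorem 5.0.2]{MTV2}. In their framework the observable behaviour of a system is a \emph{policy}, which receives sensor values and stochastically emits actions. Beliefs and a goal are attributed to it through a \emph{teleo-environment}, which receives actions and emits sensor values, together with a success signal that the policy cannot see. A policy is optimal within a class if no member of the class is more likely to succeed at least once. We recall the definitions in Sections~\ref{sec.transducers} and~\ref{sec.teleo}.

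The \emph{value-laden Bellman theorem} says that such attributions are consistent over time. Suppose that the class is closed under splicing, so that after any trajectory one member may hand over control to another. Then the continuation of an optimal policy is optimal among the continuations of members of the class, once the environment has been conditioned on the trajectory and on the absence of success.

The proof in \cite{MTV2} has several layers. Closure under splicing is recast coinductively, and the two forms are proved equivalent, to show that evolved classes inherit it. An induction then reduces the theorem to one time step. That case is settled by contradiction from a recursion for the success probability. Since success is defined through mixtures of transducers, the recursion rests in turn on a calculus of bounded sum sequences and on a coinductive proof that success sequences respect mixtures.

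We replace these layers with one identity. Splicing a new continuation into a policy after a trajectory $h$ changes its success probability by
\[
 \Pr(\text{$h$ occurs without success})\times(\text{change in success probability after $h$}).
\]
If the policy was optimal, this product cannot be positive. Its first factor is positive, so its second is not, and that is the theorem. The argument is given in Section~\ref{sec.filtering}. It treats trajectories of every length at once and applies the closure hypothesis a single time, to the original class.

The remaining sections are applications of the method, and the main proof does not depend on them. Section~\ref{sec.converse} determines which topologically closed classes have the Bellman property. Section~\ref{sec.spec} recovers the other result highlighted in \cite{MTV2}, that the policies which can be uniquely optimal are the deterministic ones.

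\subsection{The sequence-form approach}

We describe a transducer by the \emph{weight} it gives to each finite trajectory, meaning the product of its output probabilities along the way. Evolution factorises weights, coupling multiplies them and mixing averages them, so the normalising fractions of Bayesian updating disappear.

It also matters that we work with failure. Success can come before, during or after the trajectory of interest, whereas failing for $n$ steps fixes the success signal throughout. A single sum over strings of length $n$ therefore covers every case. The one lemma needed for the main proof (Lemma~\ref{lem.failure}) checks that these sums compute the success probability as it is defined in \cite{MTV2}. We assume no result of that paper.

\section{Relation to previous work}

The framework and the theorem are due to \cite{MTV2}, and their interpretation is discussed in \cite{MTV1}. We know of no other proof of the theorem. The tools we apply to it are classical, and we record their origins here.

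\subsection{Bellman's principle and pasting}

The idea that a better continuation would give a better overall policy is Bellman's \cite[Chapter III, \S3]{Bellman}, and it also drives the one-step argument of \cite{MTV2}. Our identity is a relative of the performance difference lemma of Kakade and Langford \cite{KL}. Conditions resembling closure under splicing appear in the study of time consistency as the pasting property \cite{CE}, rectangularity \cite{ES} and m-stability \cite{Delbaen}.

The closest analogue of our converse concerns robust Markov decision processes, where a compact set of transition kernels satisfies a dynamic programming principle exactly when its convex hull is s-rectangular; see \cite{GSW} and \cite[Theorem 3.4]{GC}. That result constrains Markov kernels, while ours constrains history-dependent policies.

\subsection{Weights and semimeasures}

The weights of a policy are its realisation plan in the sequence form of a game \cite{Romanovskii,vonStengel}, whose well-known virtue is that payoffs become linear. They are also the chronological distributions of \cite{Hutter} and, up to indexing, the unrolled transducers of \cite[Section 3.2]{MTV2}. An environment restricted to trajectories without success is a chronological semimeasure. Martin, Everitt and Hutter \cite{MEH} read the mass lost by such a semimeasure as a probability of death; here it is the probability of success. Failure probabilities along a trajectory also occur in \cite[Section 4.2]{MTV2}, in a multi-step expansion that is not used in the proof of the Bellman theorem there.

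\section{Transducers}
\label{sec.transducers}

Throughout, a product with a zero factor is zero, even if its other factors are undefined.

\begin{definition}[Transducer]
Let $I$ and $O$ be finite sets. A \emph{transducer} $\tau$ from $I$ to $O$ consists, coinductively, of a probability distribution $\Prob_\tau$ on $O$ and a transducer $\tau\ev(i,o)$ from $I$ to $O$ for each $(i,o)\in I\times O$ with $\Prob_\tau(o)>0$.
\end{definition}

Concretely, a transducer is a choice of output distribution after each finite history that the earlier choices make possible.

\subsection{Evolutions and weights}

A \emph{trajectory} is a finite string over $I\times O$. We write $\emptyset$ for the empty string, $|w|$ for length and $hk$ for concatenation.

\begin{definition}[Evolution and weight]
The \emph{evolution} $\tau\ev w$ and the \emph{weight} $\tau(w)$ are given by $\tau\ev\emptyset=\tau$, $\tau(\emptyset)=1$ and, for $x=(i,o)$,
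\[
 \tau\ev xw=(\tau\ev x)\ev w,\qquad \tau(xw)=\Prob_\tau(o)\,(\tau\ev x)(w).
\]
We call $w$ \emph{valid} for $\tau$ if $\tau\ev w$ is defined, or equivalently if $\tau(w)>0$.
\end{definition}

Thus $\tau(w)$ is the product of the output probabilities along $w$. Cutting this product in two gives
\begin{equation}
 \label{eq.chain}
 \tau(hk)=\tau(h)\,(\tau\ev h)(k).
\end{equation}

\subsection{Splicing transducers}

\begin{definition}[Splicing]
The \emph{splice} of a transducer $\rho$ into $\tau$, along a trajectory valid for $\tau$, is defined as follows. We set $\tau\splice{\emptyset}\rho=\rho$, and we obtain $\tau\splice{xh}\rho$ from $\tau$ by replacing its transition at $x$ with $(\tau\ev x)\splice{h}\rho$.
\end{definition}

So $\tau\splice{h}\rho$ evolves into $\rho$ after $h$, and uses the output distribution of $\tau$ after any trajectory that does not begin with $h$. Multiplying output probabilities, we get
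\begin{equation}
 \label{eq.splice}
 (\tau\splice{h}\rho)(w)=
 \begin{cases}
  \tau(h)\,\rho(k) & \text{if } w=hk,\\
  \tau(w) & \text{if $w$ does not begin with $h$.}
 \end{cases}
\end{equation}

\begin{definition}[Closed under trajectory splicing]
For a set $T$ of transducers from $I$ to $O$, put $T\ev h=\{\tau\ev h\mid \tau\in T,\ \tau(h)>0\}$. We say $T$ is \emph{closed under trajectory splicing} if $\tau\splice{h}\rho\in T$ whenever $\tau\in T$, $h$ is valid for $\tau$ and $\rho\in T\ev h$.
\end{definition}

This is \cite[Definition 3.3.3]{MTV2}, the hypothesis of the original theorem.

\section{Teleo-environments}
\label{sec.teleo}

\begin{definition}[Policies, teleo-environments and coupling]
Fix nonempty finite sets $S$ and $A$. A \emph{policy} $\pi$ is a transducer from $S$ to $A$. A \emph{teleo-environment} $\env$ is a transducer from $A$ to $S\times\{\bot,\top\}$, where $\top$ signals success. Their \emph{coupling} $c(\pi,\env)$ is the transducer with trivial input that outputs $(s,t,a)$ with probability $\Prob_\pi(a)\Prob_\env(s,t)$ and then becomes $c\bigl(\pi\ev(s,a),\,\env\ev(a,(s,t))\bigr)$.
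\end{definition}

Let $H=(S\times A)^*$. We apply strings in $H$ to environments and couplings by \emph{filling in $\bot$ at every step}: an environment reads the letter $(s,a)$ as $(a,(s,\bot))$, and a transducer of the same type as a coupling reads it as the output $(s,\bot,a)$. In particular, $\env\ev h$ is the value-laden update of $\env$. Equation~\eqref{eq.chain} still holds in this notation, and
\begin{equation}
 \label{eq.coupling}
 c(\pi,\env)(w)=\pi(w)\,\env(w)\qquad(w\in H).
\end{equation}
This is the probability that the interaction begins with $w$ and has no success during $w$.

\subsection{Success}

The probability of succeeding at least once is defined in \cite{MTV2} using mixtures. For transducers $\chi_j$ with trivial input and probabilities $\alpha_j$ summing to $1$, the \emph{mixture} $\mu=\sum_j\alpha_j\chi_j$ is given by
\[
 \Prob_\mu=\sum_j\alpha_j\Prob_{\chi_j},\qquad
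 \mu\ev o=\sum_j\frac{\alpha_j\Prob_{\chi_j}(o)}{\Prob_\mu(o)}\,(\chi_j\ev o).
\]

\begin{definition}[Success and optimality]
Let $\chi$ be a transducer with trivial input and outputs in $S\times\{\bot,\top\}\times A$. Its \emph{success sequence} $\sigma(\chi)$ has first term $1-q$ and tail $q\,\sigma(\chi^+)$, where
\[
 q=\sum_{x\in S\times A}\chi(x),\qquad
 \chi^+=\sum_{x\in S\times A}\frac{\chi(x)}{q}\,(\chi\ev x).
\]
The \emph{success probability} $\Suc(\pi,\env)$ is the sum of the sequence $\sigma(c(\pi,\env))$. A policy is \emph{$T$-optimal} for $\env$ if it belongs to $T$ and maximises $\Suc(\cdot,\env)$ over $T$.
\end{definition}

This quantity is the complement of the probability of failing forever, as one would expect.

\begin{lemma}[Failure probability]
\label{lem.failure}
For every policy $\pi$ and teleo-environment $\env$,
\begin{equation}
 \label{eq.failure}
 1-\Suc(\pi,\env)=\lim_{n\to\infty}\sum_{w\in H,\ |w|=n}\pi(w)\,\env(w),
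\end{equation}
and the sums on the right are nonincreasing in $n$.
\end{lemma}

\begin{proof}
A mixture has weights $\mu(w)=\sum_j\alpha_j\chi_j(w)$. This is clear for $w=\emptyset$, and by induction on the length
\[
 \mu(xw)=\mu(x)\,(\mu\ev x)(w)=\sum_j\alpha_j\chi_j(x)\,(\chi_j\ev x)(w)=\sum_j\alpha_j\chi_j(xw).
\]
Hence $q\,\chi^+(w)=\sum_x\chi(xw)$. Writing $F_n(\chi)=\sum_{|w|=n}\chi(w)$, with $w$ ranging over $H$, we get $qF_n(\chi^+)=F_{n+1}(\chi)$. It follows that the first $n$ terms of $\sigma(\chi)$ add up to $1-F_n(\chi)$: this holds for $n=0$, and the inductive step is
\[
 (1-q)+q\bigl(1-F_n(\chi^+)\bigr)=1-F_{n+1}(\chi).
\]
The terms of $\sigma(\chi)$ are nonnegative, so both claims follow from \eqref{eq.coupling}.
\end{proof}

\section{Filtering}
\label{sec.filtering}

We can now state and prove the main theorem. Recall that evolving an environment by $h\in H$ includes conditioning on the absence of success.

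\begin{definition}[Value-laden Bellman property]
A set $T$ of policies has the \emph{Bellman property} if, whenever $\pi$ is $T$-optimal for $\env$ and $h\in H$ is valid for both $\pi$ and $\env$, the policy $\pi\ev h$ is $(T\ev h)$-optimal for $\env\ev h$.
\end{definition}

\begin{theorem}[Value-laden Bellman theorem \cite{MTV2}]
\label{thm.main}
Every set $T$ of policies that is closed under trajectory splicing has the Bellman property.
\end{theorem}

\begin{corollary}
The Bellman property holds for unconstrained optimality.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Take $\pi$, $\env$ and $h$ as in the definition, take any $\rho\in T\ev h$, and put $\pi^*=\pi\splice{h}\rho$. The weights of $\pi$ and $\pi^*$ differ only on strings $hk$, so \eqref{eq.chain} and \eqref{eq.splice} give
\[
 \sum_{|w|=|h|+n}\bigl(\pi(w)-\pi^*(w)\bigr)\env(w)
 =\pi(h)\env(h)\sum_{|k|=n}\bigl((\pi\ev h)(k)-\rho(k)\bigr)(\env\ev h)(k).
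\]
Letting $n\to\infty$ and using \eqref{eq.failure},
\begin{equation}
 \label{eq.identity}
 \Suc(\pi^*,\env)-\Suc(\pi,\env)
 =\pi(h)\env(h)\bigl(\Suc(\rho,\env\ev h)-\Suc(\pi\ev h,\env\ev h)\bigr).
\end{equation}
The left side is at most $0$ because $\pi^*\in T$, and $\pi(h)\env(h)>0$ because $h$ is valid. Therefore $\Suc(\rho,\env\ev h)\le\Suc(\pi\ev h,\env\ev h)$.
\end{proof}

The proof shows why the filtering is value-laden: formula \eqref{eq.failure} sees the environment only through trajectories on which every signal is $\bot$.

\begin{remark}
Identity \eqref{eq.identity} does not use optimality, so it also applies when no optimum exists. If $T$ is closed under trajectory splicing and $\pi\in T$ is within $\delta$ of the supremum over $T$, then $\pi\ev h$ is within $\delta/(\pi(h)\env(h))$ of the supremum over $T\ev h$.
\end{remark}

\subsection{Which classes filter?}
\label{sec.converse}

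The authors of \cite{MTV2} ask which classes have the Bellman property, and point out that closure under splicing is not necessary. For topologically closed classes it becomes necessary after taking the closed convex hull.

Identify a policy with its weight function. A function $f\colon H\to[0,1]$ arises in this way exactly when $f(\emptyset)=1$ and, for each $w$, the numbers $f(w(s,a))$ are independent of $s$ and sum over $a$ to $f(w)$. The policy is recovered by taking $f(w(s,a))/f(w)$ as the probability of $a$ after a valid $w$. Policies thus form a compact convex subset of $\R^H$, with the product topology, and each satisfies $\sum_{|w|=n}\pi(w)=|S|^n$. Write $\widehat T$ for the closed convex hull of $T$.

\begin{theorem}[Characterisation of the Bellman property]
\label{thm.converse}
If $\widehat T$ is closed under trajectory splicing, then $T$ has the Bellman property. If $T$ is topologically closed, the converse also holds.
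\end{theorem}

\begin{proof}
By Lemma~\ref{lem.failure}, $\Suc(\cdot,\env)$ is a supremum of continuous affine functions, so its sublevel sets are closed and convex. A $T$-optimal policy is therefore $\widehat T$-optimal. Since $T\ev h\subseteq\widehat T\ev h$, the first claim follows from Theorem~\ref{thm.main}.

Now let $T$ be closed and have the Bellman property. For finitely supported $r\colon H\to\R$, write $\pair{\pi}{r}=\sum_w\pi(w)r(w)$ and $r_h(k)=r(hk)$. We first show:
\begin{itemize}
\item[$(*)$] If $\tau$ maximises $\pair{\cdot}{r}$ over $T$ and $\tau(h)>0$, then $\tau\ev h$ maximises $\pair{\cdot}{r_h}$ over $T\ev h$.
\end{itemize}
Neither set of maximisers changes if we add a constant to $r$ on all strings of one length, or scale $r$ by a positive number. So we may assume that $g(w)=|S|^{|w|}r(w)$ is nonnegative with total sum less than $1$. Put $m(w)=1-\sum_u g(u)$, summing over the proper prefixes $u$ of $w$. Let $\env$ be the environment that, after $w$ and whatever the earlier signals, emits a uniform $s$ and independently signals $\top$ with probability $g(w)/m(w)$. Then $\env(w)=|S|^{-|w|}m(w)>0$, and so for every policy $\rho$ and all $h,k\in H$,
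\[
 \rho(k)\env(hk)-\sum_{x\in S\times A}\rho(kx)\env(hkx)=\rho(k)r(hk).
\]
Summing over $k$ by length, the left side telescopes, and \eqref{eq.chain} and \eqref{eq.failure} give $\env(h)\Suc(\rho,\env\ev h)=\pair{\rho}{r_h}$. As this holds for every $h$, including $\emptyset$, the Bellman property implies $(*)$.

Next take $\pi,\pi'\in\widehat T$ and $h$ valid for both, and put $\pi^*=\pi\splice{h}(\pi'\ev h)$. Some member of $T$ must give $h$ positive weight, so $T\ev h$ is nonempty. Fix a finitely supported $r$, let $v=\sup_{\rho\in T\ev h}\pair{\rho}{r_h}$, and define
\[
 D(\tau)=v\,\tau(h)-\sum_k\tau(hk)r(hk)=\tau(h)\bigl(v-\pair{\tau\ev h}{r_h}\bigr).
\]
This is continuous, linear and nonnegative on $T$, hence nonnegative on $\widehat T$. In particular $\pair{\pi'\ev h}{r_h}\le v$, so \eqref{eq.splice} gives $\pair{\pi^*}{r}\le\pair{\pi}{r}+D(\pi)$.

For $0<t<1$, the functional $\pair{\cdot}{r}+tD$ equals $\pair{\cdot}{r'}$ for a finitely supported $r'$ with $\pair{\rho}{r'_h}=(1-t)\pair{\rho}{r_h}+tv$ for all policies $\rho$. By compactness it attains its maximum over $T$, and hence over $\widehat T$, at some $\tau\in T$. Then $D(\tau)=0$, either because $\tau(h)=0$ or by $(*)$ applied to $r'$. Thus
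\[
 \pair{\pi}{r}+tD(\pi)\le\pair{\tau}{r}\le\max_{T}\pair{\cdot}{r}.
\]
Letting $t\to1$ gives $\pair{\pi^*}{r}\le\max_T\pair{\cdot}{r}$ for every $r$. By the Hahn--Banach theorem, a point outside a closed convex subset of $\R^H$ is strictly separated from it by a continuous linear functional, and every such functional has the form $\pair{\cdot}{r}$. So $\pi^*\in\widehat T$.
\end{proof}

\section{Specifiability}
\label{sec.spec}

A policy is \emph{deterministic} if its output distribution after every valid trajectory is a point mass. It is \emph{specifiable} if some teleo-environment has it as the unique optimum among all policies. The two constructions in this section, decomposing a policy at one trajectory and testing a policy, are adapted from \cite[Sections 6.2 and 6.3]{MTV2}. Weights make them quicker to verify.

\begin{lemma}[Nondeterministic policies decompose]
\label{lem.decompose}
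If $\pi$ is not deterministic, then $\pi=p\pi_1+(1-p)\pi_2$ as weight functions, for some $0<p<1$ and policies $\pi_1,\pi_2\ne\pi$.
\end{lemma}

\begin{proof}
Choose a valid $h$ and an action $a$ with $p=\Prob_{\pi\ev h}(a)\in(0,1)$. Obtain $\rho_1$ and $\rho_2$ from $\pi\ev h$ by conditioning its first action to equal $a$ and to differ from $a$ respectively, keeping its transitions. Then $\pi\ev h=p\rho_1+(1-p)\rho_2$, and by \eqref{eq.splice} we can take $\pi_j=\pi\splice{h}\rho_j$.
\end{proof}

\begin{theorem}[Specifiability and determinism \cite{MTV2}]
A policy is specifiable if and only if it is deterministic.
\end{theorem}

\begin{proof}
By \eqref{eq.failure}, success probability is affine in the weights of the policy. So if $\pi$ is not deterministic, then in any environment one of the policies from Lemma~\ref{lem.decompose} does at least as well as $\pi$.

If $\pi$ is deterministic, let $\env$ emit uniform sensor values and independently signal $\top$, with probability $\frac12$ while the trajectory so far is valid for $\pi$ and with probability $0$ afterwards. The $n$th sum in \eqref{eq.failure} is $2^{-n}$, so $\Suc(\pi,\env)=1$. Given $\rho\ne\pi$, take a shortest trajectory after which their output distributions differ, and extend it by one step to $w$ with $\rho(w)>0=\pi(w)$. No success can follow $w$, so $1-\Suc(\rho,\env)\ge\rho(w)\env(w)>0$.
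\end{proof}

The decomposition has one further consequence. It covers the one-flip policies of \cite[Example 3.3.8]{MTV2}, which randomise at most once along any trajectory, and whose Bellman property is asserted there without a formal proof.

\begin{corollary}
Every set $T$ of policies that contains all deterministic policies has the Bellman property.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem.decompose}, $T$ contains every extreme point of the set of all policies. By the Krein--Milman theorem, this compact convex set is the closed convex hull of its extreme points. So $\widehat T$ is the set of all policies, and Theorem~\ref{thm.converse} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bellman} R.~Bellman. \emph{Dynamic Programming}. Princeton University Press, 1957.

\bibitem{CE} S.~N. Cohen and R.~J. Elliott. Time consistency and moving horizons for risk measures. arXiv:0912.1396, 2009.

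\bibitem{Delbaen} F.~Delbaen. The structure of m-stable sets and in particular of the set of risk neutral measures. In \emph{S\'eminaire de Probabilit\'es XXXIX}, Lecture Notes in Mathematics 1874, pages 215--258. Springer, 2006.

\bibitem{ES} L.~G. Epstein and M.~Schneider. Recursive multiple-priors. \emph{Journal of Economic Theory}, 113:1--31, 2003.

\bibitem{GC} J.~Grand-Cl\'ement. Robust Markov decision processes: an introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

\bibitem{GSW} J.~Grand-Cl\'ement, N.~Si and S.~Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.

\bibitem{Hutter} M.~Hutter. \emph{Universal Artificial Intelligence}. Springer, 2005.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{Proceedings of ICML}, pages 267--274, 2002.

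\bibitem{MEH} J.~Martin, T.~Everitt and M.~Hutter. Death and suicide in universal artificial intelligence. arXiv:1606.00652, 2016.

\bibitem{MTV1} S.~McGregor, timorl and N.~Virgo. Formalising the intentional stance 1: attributing goals and beliefs to stochastic processes. arXiv:2405.16490, 2024.

\bibitem{MTV2} S.~McGregor, timorl and N.~Virgo. Formalising the intentional stance 2: a coinductive approach. arXiv:2501.09173, 2025.

\bibitem{Romanovskii} I.~V. Romanovskii. Reduction of a game with complete memory to a matrix game. \emph{Soviet Mathematics}, 3:678--681, 1962.

\bibitem{vonStengel} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14:220--246, 1996.

\end{thebibliography}

\end{document}
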